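# Coded Multicasting with $k$-wise Independent Caches: Algebraic Delivery and the Cost of Cache Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared link caching network, $n$ users each store a fraction $\mu$ of a library of $m$ files. Files are cut into $B$ packets, and each user requests $L\le m$ files. When packets are cached independently at random, delivery by graph coloring is order-optimal only if $LB$ is exponential in $n$. For fixed $\mu$, we ask whether the randomness or the coloring is responsible.

First, we give a decentralized placement in which any $k$ caching decisions of a user are exactly independent, together with a delivery scheme based on Reed–Muller codes. If $k$ and $m/L$ are polynomial in $n$, its rate is at most $(1+\varepsilon)L/\mu$ once $LB\ge\exp(C\log^2 n\log\log n)$. Whole-file caching ($B=1$) is included. For $k=n$ and distinct requests, the coding gain is then linear in $n$, while coloring on the same caches has gain $O(\log(nLB))$.

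Second, we consider fully independent caches and distinct requests. Every zero-error scheme, linear or not, whose encoder uses $\kappa$ bits of information about the caches per requested packet has gain $O(1+\kappa)$. This order is attained when $LB$ is large. The case of unrestricted encoders on fully independent caches is not settled here.

## I. Introduction

A cache is useful even when it misses. The packets it holds let its owner cancel traffic meant for others, so that one transmission can serve many different requests. Maddah-Ali and Niesen showed that this gain can grow linearly with the number of users [1], and that it survives when users fill their caches independently at random [2].

Ji, Tulino, Llorca and Caire [3] studied random caching with $L$ requests per user and delivery by local chromatic index coding (LCIC). They observed that $L$ can take over the role of the packetization $B$: their scalar uniform placement (SUP) stores whole files and still reaches rate about $L(1/\mu-1)$. Their proof requires $L$ to be exponential in $n$, and they close by asking how $B$ and $L$ should be balanced.

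The exponential requirement has a simple cause. Random caches contain only small cliques, that is, groups of users who hold each other's requested packets. Shanmugam *et al.* [4] turned this into a lower bound for every clique cover scheme. Later work improved the delivery algorithms at finite length [5]–[7], or changed the placement so that large cliques appear [8]–[10]. The placements in the second group store the same packet positions in every file, so their caching decisions are perfectly correlated across files.

This leaves a basic question. If the caches have no large cliques and no correlations among small sets of packets, can a better index code still recover the full gain? Linear codes can beat coloring by large factors on special algebraic instances [11]. On fully random instances with one packet per user, however, scalar linear codes over a fixed finite field improve on coloring by at most a constant factor [12].

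We give two answers, both for a fixed cache fraction $\mu$.

1. **Limited independence does not force exponential packetization** (Theorem 1, Corollary 1). Suppose $m/L$ is polynomial in $n$. We construct independent caches, each of which has exactly the fully random distribution on every set of $n$ packets. Their cliques are therefore as small as those of fully random caches. Yet a linear code reaches the order-optimal rate with quasi-polynomial $LB$. Only the product $LB$ enters the condition, apart from the ratio $m/L$.

2. **Under full independence, gain must be paid for with information** (Theorem 2, Corollary 2). For distinct requests and any zero-error code, a large gain $g$ requires the encoder to depend on $\Omega(g)$ bits of cache state per requested packet. In particular, the exponential bound of [4] extends from clique covers to all encoders computed by linear-size circuits on packets.

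The shifts along nearly orthogonal vectors in our scheme follow the Ruzsa–Szemerédi constructions of [13], [14]. The hash family [15], the generalized Reed–Muller codes [16] and the matroid sampling step [17], [18] are also standard. The new step is to hide the combinatorial design behind a hash that removes its cliques, and then to recover its gain with low-degree polynomials.

The converse combines the acyclic bound [19] with a sequential coupling in the style of Marton [20]. The closest earlier converses we know concern senders with no knowledge of the cache realizations [21] and sparse linear codes on random graphs [22].

## II. Network Model

A server holds $m$ files of $F$ bits, each cut into $B$ equal packets, and is connected to $n$ users by a noiseless multicast link. Packet $j$ has content $\omega_j$. Each user requests $L\le m$ files, and $J_u$ denotes the set of packets in the files requested by user $u$. We write
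$$\ell=LB,\qquad S=nLB,\qquad \mu=M/m,$$
where $M$ is the cache size in files. Logarithms written $\log$ are binary, and $H_2$ is the binary entropy function.

**Definition 1 (Placement).** A placement is a random choice of a packet set $C_u$ for each user, independent of the requests and the file contents. It has *density* $\mu$ if $\mathbb P(j\in C_u)=\mu$ for all $u,j$. It is *$k$-wise independent* if, in addition, the sets $C_u$ are mutually independent and, for each $u$, any $k$ of the events $\{j\in C_u\}$ are independent. It is *fully independent* if this holds with $k=mB$. ◊

The uniform placement (UP) of [3] stores a random set of $\mu B$ packets from each file, and SUP stores a random set of $M$ whole files. Both have density $\mu$ and independent caches. In Definition 1, $M$ is the expected cache size. Remark 1 treats a hard limit.

**Definition 2 (Delivery).** Given the requests and the placement, the server selects an *encoder* $E$, which is any map from file contents to strings of $r(E)F/B$ bits. Each user knows the requests, the placement and $E$. It must recover its files without error from the codeword and its cached packets. The *rate* and the *gain* are
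$$R=\frac{\mathbb E[r(E)]}{B},\qquad g=\frac{nL(1-\mu)}{R}.\qquad ◊$$

For fixed $\mu$, a rate $O(L)$, or equivalently a gain $\Omega(n)$, is order-optimal under the Zipf demands with parameter $\alpha\in[0,1)$ studied in [3]. Indeed, user 1 requests each file with probability at least $c_\alpha L/m$, where $c_\alpha=(1-\alpha)(1-1/e)$. For uniformly random files $W_f$ and cache content $Z_1$, the codeword length is at least the sum of $H(W_f\mid Z_1,W_1,\dots,W_{f-1})$ over that user's files. These $m$ terms total at least $(m-M)F$ on average, so every scheme has $R\ge c_\alpha(1-\mu)L$.

## III. Achievability

Fix $\mu,\varepsilon\in(0,1)$. Implicit constants in this section depend only on these two numbers. Let $n,k\ge2$, and let $\theta\in(0,1]$ be a parameter that trades rate against packetization.

### A. Dithered Hash (DH) Caching

Put $K=\lfloor1/\mu\rfloor+1$, so that $1/K<\mu$. Choose a constant integer $b\ge1$ and a multiple $\mu_0$ of $2^{-b}$ with $1/K<\mu_0\le\mu$. Define
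$$\beta=\tfrac12(\mu_0-1/K),\qquad I=[-\beta,\ 1/K+\beta)\subset\mathbb R/\mathbb Z .$$
The arc $I$ has length $\mu_0$. Next set
$$a=\left\lceil\frac{2}{\beta^2}\ln\frac{n^3}{\varepsilon}\right\rceil,\qquad Q=\left\lceil\frac{2Ka}{\theta\ln n}\right\rceil,\qquad \Phi=Q^a .$$
Then $a=O(\log n)$, $Q=O(1/\theta)$, and
$$(Q+2K)^a\le \Phi e^{2Ka/Q}\le n^\theta\Phi. \tag{1}$$

Let $q$ be the least power of two with $q\ge k$, and let $d$ be the least positive integer with $q^d\ge mB$. Let $\mathbb F$ be the field with $q^d$ elements and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. We take $F/B$ to be a multiple of $\log|\mathbb F|$, so that packets are vectors over $\mathbb F$.

Every packet $j$ receives two public labels:

- a *row* $\rho_j\in\{1,\dots,Q\}^a$, with the rows independent and uniform;
- a *point* $y_j\in\mathbb F$, with $j\mapsto y_j$ a uniformly random injection independent of the rows.

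**Algorithm 1 (DH caching, run independently by each user $u$).**

1. Draw $x_u\in\{-1,1\}^a$ uniformly.
2. Draw $b$ independent uniform polynomials $f_{u,1},\dots,f_{u,b}$ over $\mathbb F$ of degree less than $k$. Reading each trace as the integer 0 or 1, define
$$o_u(y)=\sum_{i=1}^b2^{-i}\,\mathrm{Tr}f_{u,i}(y),\qquad \phi_u(c,o)=\frac{\langle x_u,c\rangle}{Ka}+o \pmod 1 .$$
3. Store packet $j$ if $\phi_u(\rho_j,o_u(y_j))\in I$.
4. Store each remaining packet independently with probability $(\mu-\mu_0)/(1-\mu_0)$.

**Lemma 1.** For every value of the labels, DH is a $k$-wise independent placement of density $\mu$.

*Proof.* A uniform polynomial of degree less than $k$ takes independent uniform values at any $k$ distinct points, and the trace is balanced. Hence the numbers $o_u(y_j)$ are $k$-wise independent and uniform on the multiples of $2^{-b}$ in $[0,1)$. Every translate of $I$ contains exactly $\mu_02^b$ such multiples. So for each $x_u$, the decisions in Step 3 are $k$-wise independent with probability $\mu_0$. Step 4 preserves this independence and raises the probability to $\mu$. ∎

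### B. Reed–Muller (RM) Delivery

For $t\ge0$, let $\mathcal P_t$ be the $\mathbb F$-span of all products of at most $t$ factors from
$$y,\ y^q,\ \dots,\ y^{q^{d-1}},$$
viewed as functions on $\mathbb F$. Repeated factors and the empty product are allowed. Clearly $\mathcal P_t\cdot\mathcal P_{t'}\subseteq\mathcal P_{t+t'}$. Write $N(t)=\dim\mathcal P_t$ and $\Delta=2bq$.

Call a set of points *$t$-independent* if the evaluations at these points are linearly independent functionals on $\mathcal P_t$. This defines a matroid on $\mathbb F$, with rank function $\mathrm{rk}_t$.

**Lemma 2.**

(a) For every user $u$ and value $o$, the indicator of $\{y:o_u(y)=o\}$ belongs to $\mathcal P_\Delta$.

(b) Every $A\subseteq\mathbb F$ satisfies $|A|/q^d\le\mathrm{rk}_t(A)/N(t)$.

(c) There are constants $\eta>0$ and $d_0$, independent of $q$, such that for every $d\ge d_0$ some $t\ge0$ satisfies
$$N(t)\le q^de^{-2\eta^2d},\qquad N(t+\Delta)\le(1+\varepsilon)N(t). \tag{2}$$

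*Proof.* (a) The trace of a polynomial of degree less than $q$ is a linear combination of functions $y^{e2^i}$ with $e<q$. Write $2^i=q^{i_0}2^{i_1}$ with $2^{i_1}<q$, and write $e2^{i_1}=e_0+e_1q$ with $0\le e_0,e_1<q$. Then
$$y^{e2^i}=\big(y^{q^{i_0}}\big)^{e_0}\big(y^{q^{i_0+1}}\big)^{e_1}\in\mathcal P_{2q},$$
where we use $y^{q^d}=y$. The indicator is a product of $b$ functions of the form $\mathrm{Tr}f$ or $1+\mathrm{Tr}f$.

(b) Each $y^{q^i}$ is additive, so $\mathcal P_t$ is invariant under translation. All translates of a basis of the matroid are therefore bases. A uniformly random translate meets $A$ in $|A|N(t)/q^d$ points on average, and it never meets $A$ in more than $\mathrm{rk}_t(A)$ points.

(c) Replacing $q$ equal factors $y^{q^i}$ by the single factor $y^{q^{i+1}}$ shortens a product. The functions $y^e$ with $0\le e<q^d$ are linearly independent. It follows that
$$N(t)=q^d\,\mathbb P(\Sigma\le t),$$
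where $\Sigma$ is a sum of $d$ independent uniform digits from $\{0,\dots,q-1\}$. Let $\bar\Sigma=d(q-1)/2$ be its mean, and set
$$\eta=\frac{\ln(1+\varepsilon)}{400b},\qquad t_0=\bar\Sigma-2\eta dq,\qquad t_1=\bar\Sigma-\eta d(q-1).$$
Then $t_0>0$, and Hoeffding's inequality gives $\mathbb P(\Sigma\le t_1)\le e^{-2\eta^2d}$.

For a lower bound at $t_0$, write each digit as $q/2$ times its leading bit plus an independent remainder. We have $\Sigma\le t_0$ whenever at most $(1/2-4\eta)d$ leading bits equal one and the remainders sum to at most their mean. The second event has probability at least $1/2$ by symmetry. Using $\binom di\ge2^{dH_2(i/d)}/(d+1)$ and $H_2(1/2-x)\ge1-4x^2$, we obtain for large $d$
$$\mathbb P(\Sigma\le t_0)\ge\frac{2^{-100\eta^2d}}{2(d+1)}\ge e^{-100\eta^2d}.$$

Thus $\ln N$ increases by at most $100\eta^2d$ on $[t_0,t_1]$. This interval has length at least $\eta dq$, so for large $d$ it contains at least $\eta d/(4b)$ consecutive steps of length $\Delta$. On one of them, $\ln N$ increases by at most $400b\eta=\ln(1+\varepsilon)$. Take $t$ to be the left end of that step. ∎

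Fix $t$ as in (2), and put
$$\lambda=\frac{\ell}{\Phi N(t)},\qquad T=\lceil(1+\varepsilon)\lambda\rceil .$$
Call the instance *regular* if both of the following hold.

- **(R1)** $|\langle x_u,x_v\rangle|\le\beta a$ for all $u\ne v$.
- **(R2)** For every user $u$ and row $\rho$, the set $Y_{u,\rho}=\{y_j:j\in J_u,\ \rho_j=\rho\}$ can be partitioned into $T$ sets, possibly empty, that are $t$-independent.

If the instance is not regular, the server sends all requested packets uncoded. Otherwise it fixes the partitions in (R2) and proceeds as follows.

A *request* is a pair $(u,j)$ such that $j\in J_u$ and user $u$ did not store $j$ in Step 3. Since $[0,1/K)\subset I$, each request has a unique $s\in\{1,\dots,K-1\}$ with
$$\phi_u(\rho_j,o_u(y_j))+s/K\in[0,1/K)\pmod1 .$$
The *class* of the request is the triple $(s,c,i)$, where $c=\rho_j+sx_u$ and $i$ is the index of the part of $Y_{u,\rho_j}$ containing $y_j$. Because $\langle x_u,x_u\rangle=a$, we have
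$$\phi_u(c,o_u(y_j))\in[0,1/K). \tag{3}$$

For each class, and each $\psi$ in a basis of $\mathcal P_{t+\Delta}$, the server sends the packet
$$\sum_{(v,j')\text{ in the class}}\psi(y_{j'})\,\omega_{j'} . \tag{4}$$

A class need not be a clique, and a user may lack many of its packets. The user removes those packets by its choice of $\psi$.

**Lemma 3.** In a regular instance, every user recovers all of its packets.

*Proof.* Let $(u,j)$ be a request of class $(s,c,i)$, and put $o=o_u(y_j)$. By $t$-independence, some $\psi_0\in\mathcal P_t$ equals 1 at $y_j$ and vanishes at the other points in part $i$ of $Y_{u,\rho_j}$. By Lemma 2(a),
$$\psi(y)=\psi_0(y)\,\mathbf 1\{o_u(y)=o\}$$
lies in $\mathcal P_{t+\Delta}$. The user can therefore compute (4) for this $\psi$ by linearity. The term of $(u,j)$ has coefficient 1. Consider any other request $(v,j')$ in the class.

If $v=u$, then $\rho_{j'}=c-sx_u=\rho_j$. So $y_{j'}$ is another point of the same part, and its coefficient is zero.

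If $v\ne u$ and $o_u(y_{j'})\ne o$, the coefficient is again zero.

If $v\ne u$ and $o_u(y_{j'})=o$, then $\rho_{j'}=c-sx_v$ gives
$$\phi_u(\rho_{j'},o_u(y_{j'}))=\phi_u(c,o)-\frac{s\langle x_u,x_v\rangle}{Ka}.$$
By (R1) the last term has absolute value less than $\beta$, so by (3) this phase lies in $I$. Hence user $u$ has stored $j'$ and can subtract it.

Only $\omega_j$ remains. ∎

### C. Achievable Rate

**Theorem 1.** For all $\mu,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n,k\ge2$, $L\le m$ and $\theta\in(0,1]$, and suppose that
$$\log(LB)\ \ge\ C\log k\left(\log n\cdot\log\frac2\theta+\log\frac{km}{L}\right). \tag{5}$$
Then, for every choice of requested files, DH caching with RM delivery achieves
$$R\le(1+\varepsilon)\,n^\theta L\left\lfloor\frac1\mu\right\rfloor ,$$
where the rate is averaged over the labels and the placement. For any demand distribution, the same bound holds on average with some fixed labels, and hence for a $k$-wise independent placement of density $\mu$.

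*Proof.* Let $\Lambda$ be the expression in parentheses in (5). Since $q<2k$ and $L\le m$, we have $d\ge C\Lambda/2$. In particular, $d\ge d_0$ for large $C$.

From $q^d\le2kmB$ and (2),
$$\lambda\ge\frac{L}{2km\Phi}\,e^{2\eta^2d}.$$
Here $\ln(2km\Phi/L)=O(\Lambda)$, so $\lambda\ge e^{\eta^2d}$ for large $C$. Also $\ln(2n^2\Phi q^d/\varepsilon)=O(\Lambda+d\log k)=O(d^2)$. Increasing $C$ if necessary, we get
$$\lambda\ge\frac3{\varepsilon^2}\ln\frac{2n^2\Phi q^d}{\varepsilon}. \tag{6}$$

*Probability of (R1).* By Hoeffding's inequality and a union bound, (R1) fails with probability at most $n^2e^{-\beta^2a/2}\le\varepsilon/n$.

*Probability of (R2).* Fix $u$, $\rho$ and a flat $A$ of rank $i\ge1$. For $j\in J_u$, let $X_j$ indicate the event that $\rho_j=\rho$ and $y_j\in A$. Its probability is $\pi=|A|/(\Phi q^d)$, and Lemma 2(b) gives $\ell\pi\le\lambda i$.

The points are sampled without replacement, so any $h$ of these events occur together with probability at most $\pi^h$. Expanding the product $\prod_j(1+(e^z-1)X_j)$ shows that, for $z\ge0$,
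$$\mathbb E\,e^{z\sum_jX_j}\le\big(1+\pi(e^z-1)\big)^\ell\le e^{\lambda i(e^z-1)} .$$
The usual Chernoff bound follows:
$$\mathbb P\big(|Y_{u,\rho}\cap A|>Ti\big)\le e^{-\varepsilon^2\lambda i/3}.$$
There are at most $q^{di}$ flats of rank $i$. By (6), the probability that this event occurs for some $u,\rho,A$ is at most
$$n\Phi\sum_{i\ge1}\left(\frac{\varepsilon}{2n^2\Phi}\right)^i\le\frac\varepsilon n .$$

Suppose it never occurs. Every point has rank one, since $\mathcal P_t$ contains the constants. Passing to closures, every $Y\subseteq Y_{u,\rho}$ then satisfies $|Y|\le T\,\mathrm{rk}_t(Y)$. Edmonds' theorem [17] states that this condition is equivalent to the existence of a partition into $T$ independent sets. So (R2) holds.

*Number of transmissions.* By (1), there are at most $(K-1)n^\theta\Phi T$ classes. By (6), $T\le(1+2\varepsilon)\lambda$. Each class costs $N(t+\Delta)\le(1+\varepsilon)N(t)$ packets. A regular instance therefore costs at most
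$$(1+2\varepsilon)(1+\varepsilon)(K-1)\,n^\theta\ell$$
packets. An irregular instance costs at most $n\ell$ packets and has probability at most $2\varepsilon/n$. Dividing the expected cost by $B$ gives $R\le(1+7\varepsilon)n^\theta L\lfloor1/\mu\rfloor$.

Running the construction with $\varepsilon/7$ proves the bound. The last assertion follows by averaging over the demands and applying Lemma 1. ∎

**Remark 1 (Hard cache limit).** Run the scheme at density $\mu-\delta$, where $\delta>0$ is a constant small enough that $\lfloor1/(\mu-\delta)\rfloor=\lfloor1/\mu\rfloor$. By Chebyshev's inequality, some cache exceeds $MB$ packets with probability at most $n/(\delta^2mB)$. Under (5) with large $C$, this is at most $\varepsilon/n$. Discarding the excess and treating such instances as irregular preserves the rate bound.

## IV. Limited Independence: Coding versus Coloring

Two choices of $\theta$ are of particular interest.

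**Corollary 1.** Fix $\mu,\varepsilon\in(0,1)$, let $n$ be large, and suppose $1\le m/L\le n^{O(1)}$. For any demand distribution, there are $k$-wise independent placements with the following rates.

(a) If $2\le k\le n^{O(1)}$ and $\log(LB)\ge C'\log k\,\log n\,\log\log n$, then $R\le(1+\varepsilon)L\lfloor1/\mu\rfloor$.

(b) If $k$ and $\theta\in(0,1]$ are constants and $LB\ge n^{C'}$, then $R\le(1+\varepsilon)n^\theta L\lfloor1/\mu\rfloor$.

The constant $C'$ depends only on the fixed parameters and the implied exponents.

*Proof.* For (a), apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$ and $\theta=\ln(1+\varepsilon/3)/\ln n$. Part (b) is immediate. ∎

With $B=1$ and $k=n$, part (a) gives order-optimal whole-file caching with $L=\exp(O(\log^2n\log\log n))$. The corresponding result for SUP in [3] uses $L=2^{\Omega(n)}$.

This improvement cannot be obtained by coloring. Recall that LCIC sends $\chi_{\rm lc}$ packets, where $\chi_{\rm lc}$ is the local chromatic number of the conflict graph [3]. Greedy local coloring and clique covers send at least as many. The next bound uses the clique counting idea of [4].

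**Proposition 1.** Fix $\mu\in(0,1)$, let $n\ge2$, and suppose the $nL$ requested files are distinct. On any $n$-wise independent placement of density $\mu$, LCIC has gain $O(\log S)$ as $S\to\infty$.

*Proof.* The vertices of the conflict graph are the requested packets that their requesters lack. The vertices in a color class belong to distinct users, each of whom stores the packets of all the others.

Let $h=1+\lceil2\log S/\log(1/\mu)\rceil$. If $h>n$, no class has size $h$. Otherwise $n$-wise independence applies, and a set of $h$ vertices that could share a color exists with probability at most
$$S^h\mu^{h(h-1)}\le S^{-h}.$$

Let $\mathcal O$ be the event that user 1 lacks a fixed packet of $J_1$. Let $V$ count the vertices of other users whose packets user 1 lacks. Then $\mathbb E[\mathbf 1_{\mathcal O}V]=(1-\mu)^3(S-\ell)$. On $\mathcal O$, these $V$ vertices lie in the out-neighborhood of one vertex. Therefore
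$$\mathbb E[\chi_{\rm lc}]\ge\frac{(1-\mu)^3(S-\ell)-S^{1-h}}{h}=\Omega\!\left(\frac{S}{\log S}\right).\qquad∎$$

For example, take $k=n$, $m=nL$, distinct requests, and $LB$ at the threshold of Corollary 1(a). On the same caches and requests, RM delivery has gain $\Omega(n)$, while optimal LCIC has gain $O(\log^2n\log\log n)$. Consequently, no converse that uses only $n$-wise independence can show that linear delivery over fields of characteristic two needs exponential packetization.

## V. Full Independence: The Cost of Cache Information

Fix a request for $nL$ distinct files. Number the requested packets $1,\dots,S$, and let $u(j)$ be the user who requests $j$. Let $U_u\subseteq\{1,\dots,S\}$ be the set of these packets that user $u$ does not store. For a placement of density $\mu$ and any rule for selecting the encoder, define
$$\kappa=\frac1S\sum_{u=1}^n\big(S\,H_2(\mu)-H(U_u\mid E)\big). \tag{7}$$
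Here $E$ is the encoding map itself, not its output. Under full independence, $\kappa=\frac1S\sum_uI(U_u;E)$. This is the information about the caches, per requested packet, on which the encoder depends.

Put $p=1-\mu$, and define
$$w(x)=\log\frac{p(1-x)}{\mu x}\quad(0<x<p),\qquad \gamma(\mu)=\frac{\log(1/\mu)}{p\left(\int_0^p\sqrt{w(x)}\,dx\right)^2}.$$

**Theorem 2.** For distinct requests, every placement of density $\mu\in(0,1)$ and every zero-error delivery scheme satisfy
$$g\le\gamma(\mu)\left(1+\frac{\kappa}{\log(1/\mu)}\right). \tag{8}$$
Moreover, $\gamma(\mu)\to1$ as $\mu\to0$.

*Proof.* We construct new caches that the same encoder serves and that overlap heavily, and apply the acyclic bound to them.

*Step 1: coupling.* Condition on $E$, and draw independent uniform numbers $\xi_1,\dots,\xi_S\in[0,1]$. For each user, build a set $\widetilde U_u$ one packet at a time. Define
$$\pi_{u,j}=\mathbb P\big(j\in U_u\ \big|\ E,\ U_u\cap\{1,\dots,j-1\}\big),$$
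evaluated at the history $\widetilde U_u\cap\{1,\dots,j-1\}$ built so far. Include $j$ in $\widetilde U_u$ exactly when $\xi_j<\pi_{u,j}$. All users share the same $\xi_j$.

For each $u$, the pair $(E,\widetilde U_u)$ has the same law as $(E,U_u)$. Set all unrequested packets to zero. Whether user $u$ can decode now depends only on this pair. So, almost surely, the codeword and the packets outside $\widetilde U_u$ determine the packets of $J_u$, for every $u$.

*Step 2: the acyclic bound.* Order the users uniformly at random, independently of everything else. Let $\mathcal A$ contain each packet $j$ that lies in $\widetilde U_v$ for $v=u(j)$ and for every $v$ preceding $u(j)$.

Set all packets outside $\mathcal A$ to zero, and process the users in order. When user $v$ is reached, the packets of $\mathcal A$ requested by earlier users are known. All other packets of $\mathcal A$ lie in $\widetilde U_v$. Hence the packets of $J_v$ are determined. The encoder is therefore injective in the packets of $\mathcal A$, and $r(E)\ge|\mathcal A|$.

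Let $D_j(x)$ count the users $v\ne u(j)$ with $\pi_{v,j}\le x$. Given $\xi_j=x$, packet $j$ belongs to $\mathcal A$ exactly when $x<\pi_{u(j),j}$ and $u(j)$ precedes all these users. Since $\xi_j$ is independent of the numbers $\pi_{v,j}$,
$$\frac{\mathbb E[r(E)]}{S}\ge\int_0^1\frac1S\sum_j\mathbb E\left[\frac{\mathbf 1\{\pi_{u(j),j}>x\}}{1+D_j(x)}\right]dx .$$
Define
$$G(x)=\frac1S\sum_j\mathbb P(\pi_{u(j),j}>x),\qquad \nu(x)=\frac1S\sum_j\mathbb E[D_j(x)].$$
The Cauchy–Schwarz inequality gives
$$\frac{\mathbb E[r(E)]}{S}\ge\int_0^p\frac{G(x)^2}{1+\nu(x)}\,dx. \tag{9}$$

*Step 3: the information budget.* Let $\mathsf d(x\|p)$ be the binary relative entropy. Its derivative in $x$ on $(0,p)$ is $-w(x)$. Thus $\int_0^pw=\log(1/\mu)$, and for every $\pi\in[0,1]$,
$$\int_0^p\mathbf 1\{\pi\le x\}\,w(x)\,dx\le \mathsf d(\pi\|p).$$
Since $\mathbb E[\pi_{v,j}]=p$, we have $\mathbb E[\mathsf d(\pi_{v,j}\|p)]=H_2(\mu)-\mathbb E[H_2(\pi_{v,j})]$. By the chain rule, these quantities sum over $v,j$ to $\kappa S$. Hence
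$$\int_0^p(1+\nu)\,w\le\log(1/\mu)+\kappa. \tag{10}$$

*Step 4: conclusion.* Extend $w$ by zero on $[p,1]$. Both $G$ and $\sqrt w$ are nonincreasing, and $\int_0^1G=p$. Chebyshev's integral inequality gives $\int_0^pG\sqrt w\ge p\int_0^p\sqrt w$. By Cauchy–Schwarz, (9) and (10),
$$p^2\left(\int_0^p\sqrt w\right)^2\le\frac{\mathbb E[r(E)]}{S}\,\big(\log(1/\mu)+\kappa\big).$$
Since $g=pS/\mathbb E[r(E)]$, this is (8).

Finally, $w(x)/\log(1/\mu)\to1$ pointwise on $(0,1)$ as $\mu\to0$. Fatou's lemma gives $\limsup\gamma(\mu)\le1$, and Cauchy–Schwarz gives $\gamma(\mu)\ge p^{-2}$. ∎

**Remark 2 (Tightness).** Take fully independent caches. Split the users into groups of size $n_0$, where $n_0$ divides $n$, and run the delivery of [2] within each group. The encoder depends on only $n_0$ caching decisions per requested packet, so $\kappa\le n_0H_2(\mu)$. As $LB\to\infty$, the gain tends to $\mu n_0/(1-p^{n_0})\ge\mu n_0$. Thus gain can be bought at a price of $H_2(\mu)/\mu$ bits per packet per unit of gain. This matches (8) up to a constant for fixed $\mu$. Since $H_2(\mu)/\mu\sim\log(1/\mu)$, the slope in (8) is asymptotically exact as $\mu\to0$.

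Theorem 2 also applies to the placements of [3].

**Corollary 2.** Fix $\mu\in(0,1)$ and a request for $nL$ distinct files. Let the placement be fully independent, or SUP with $L\ge\log(m+1)$, or UP with $B\ge n\log(B+1)$. Suppose a zero-error scheme selects its encoder from a finite family $\mathcal E$ that does not depend on the cache realization. Then
$$g=O\!\left(1+\frac{\log|\mathcal E|}{S}\right).$$
In particular, suppose the encoder is a circuit with at most $\tau S$ gates, where $\tau\ge1$ and each gate applies one of $S^{O(1)}$ prescribed operations to two packets. Then $g=O(\tau\log(\tau S))$. For bounded $\tau$, a gain $\Omega(n)$ requires $LB=2^{\Omega(n)}$.

*Proof.* The caches are independent, so $\sum_uI(U_u;E)\le H(E)\le\log|\mathcal E|$.

The remaining contribution of user $u$ to the sum in (7) is $SH_2(\mu)-H(U_u)$. This is the relative entropy of $U_u$ with respect to the fully independent law, and it vanishes under full independence. For SUP it is at most $\log(m+1)$, by data processing and the bound $\binom mM\ge2^{mH_2(\mu)}/(m+1)$. For UP, the same bound applied to each file gives $nL\log(B+1)$. Under the stated assumptions, these terms add at most 1 to $\kappa$.

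The first claim now follows from (8). For the circuits in the statement, $\log|\mathcal E|=O(\tau S\log(\tau S))$. ∎

The two theorems show how differently limited and full independence behave. For fixed labels and requests, the RM encoder is determined by $n(a+bk\log|\mathbb F|)$ seed bits, which is $o(S)$ under (5) as $n\to\infty$. By Corollary 2, an encoder family of this size has bounded gain on fully independent caches. On the $n$-wise independent caches of Corollary 1(a), it has gain $\Omega(n)$.

We have not determined whether an unrestricted encoder can reach gain $\Omega(n)$ on fully independent caches with $LB=2^{o(n)}$. By Theorem 2, for distinct requests such an encoder would have to depend on a constant fraction of the information in the caching pattern of the requested packets. We also note that the constants in Theorem 1 are large, so it is a statement about scaling rather than a design for small networks.
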